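\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\tr{\operatorname{tr}}
\def\sat{\operatorname{sat}}
\def\endpf{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}
\title{Null Controllability of Heat Equations when the Set of Control Times Is Not Known in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study heat equations whose control acts only on a measurable set $E$ of times, when the controller cannot see the future of $E$. For the internally controlled Dirichlet heat equation in a smooth bounded domain, we construct one bounded, continuous, stationary feedback law, independent of $E$, which steers to zero every state of norm at most $\exp(-C(1+1/|E|))$. For Dirichlet boundary controls on an interval or a ball, we prove that no causal rule can guarantee to steer a given nonzero state to zero at a given time, however small the positive bound on the total length of the interruptions. For internally controlled heat equations with equal diffusions, coupled by constant matrices $(A,B)$, the critical fraction of time that may be lost lies between $1/\nu$ and $4/\nu$. Here $\nu$ is the maximum of $\dim W/\dim B^\top W$ over the nonzero invariant subspaces $W$ of $A^\top$.

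\section{Introduction}

Throughout, $\Omega\subset\R^n$ is a smooth bounded domain and $\omega\subset\Omega$ is open and nonempty. For a measurable set $E\subset[0,\infty)$, consider the equation
\begin{equation}\label{heat}
\left\{\begin{array}{ll}
y_t-\Delta y=\chi_E(t)\chi_\omega(x)u&\mbox{in }\Omega\times(0,\infty),\\
y=0&\mbox{on }\partial\Omega\times(0,\infty),\\
y(\cdot,0)=y_0\in L^2(\Omega).
\end{array}\right.
\end{equation}
G. Wang \cite{W} proved that (\ref{heat}) is null controllable at time $T$ whenever $E\cap[0,T]$ has positive measure, and deduced the bang-bang principle for time optimal controls. Mizel and Seidman \cite{MS} had obtained the corresponding controllability result for boundary controls in one dimension. In both works the control is computed from the whole set $E$. We ask whether this foreknowledge is needed.

The question makes sense for any linear system
\begin{equation}\label{abs}
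y'=\cA y+\chi_E\cB u,\qquad y(0)=y_0.
\end{equation}
Here $\cA$ generates a $C_0$-semigroup on a real Hilbert space $H$, and $\cB$ is bounded from a real Hilbert space $U$ to $D(\cA^*)'$. The time lost up to the instant $t$ is
$$\ell_E(t)=|[0,t]\setminus E|.$$
A family of controls $(u_E)$, indexed by a class of measurable sets, is called {\it causal} if $u_E=u_{E'}$ a.e.\ on $[0,t]$ whenever $E\cap[0,t)=E'\cap[0,t)$. We write $y_E$ for the corresponding solutions. Every well-posed feedback law, even a nonlinear one with memory, produces a causal family. Given $T>0$ and $0<\kappa<1$, we study the following property.

\medskip
${\bf (CC)}$ {\it For each $y_0\in H$ there is a causal family $u_E\in L^1(0,T;U)$, indexed by the sets $E$ with $\ell_E(T)\le\kappa T$, such that $y_E(T)=0$ for all these sets.}

\medskip
Let $\kappa^*(T)$ be the supremum of the numbers $\kappa$ for which {\bf (CC)} holds, with $\kappa^*(T)=0$ if there are none. Physically, the actuator may fail at unannounced moments, and $\kappa^*(T)$ is the critical fraction of the time that can be lost in this way.

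We obtain three main results.

First, $\kappa^*(T)=1$ for (\ref{heat}). In fact one bounded, continuous, stationary feedback law brings to zero all data of norm at most $\exp(-C(1+1/|E\cap[0,T]|))$ by the time $T$, and larger data are handled by rescaling the law. It need not be told the control region either, apart from a lower bound for its measure (Theorem 2.1).

Second, $\kappa^*(T)=0$ for Dirichlet boundary controls on an interval or a ball. More precisely, for every $y_0\ne0$, every $T$ and every $\varepsilon>0$, each causal family fails for some $E$ with $\ell_E(T)\le\varepsilon$ (Theorem 4.1). No uniform bound on the controls is assumed. By \cite{MS,AEWZ}, the same equation is null controllable from every set of positive measure that is known beforehand.

Third, both facts are explained by one invariant. Consider the system
\begin{equation}\label{sys}
y_t=\Delta y+Ay+\chi_E\chi_\omega Bu\ \mbox{ in }\Omega\times(0,\infty),\qquad y=0\ \mbox{ on }\partial\Omega\times(0,\infty),
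\end{equation}
where $y$ takes values in $\R^N$, $A\in\R^{N\times N}$ and $B\in\R^{N\times k}$. Set
$$
\nu(A,B)=\max\Big\{\frac{\dim W}{\dim B^\top W}\;;\ W\ne\{0\}\mbox{ is a subspace of }\R^N,\ A^\top W\subset W\Big\}.
$$
This number is finite exactly when Kalman's rank condition holds. It equals $1$ exactly when $B$ has rank $N$, and it equals $N$ for a controllable pair with one control. We prove that, for every $T>0$,
\begin{equation}\label{main}
\frac1{\nu(A,B)}\le\kappa^*(T)\le\frac4{\nu(A,B)},
\end{equation}
and that $\kappa^*(T)=1$ if and only if $B$ has rank $N$ (Corollary 3.4). The upper bound holds for every system (\ref{abs}), in terms of the finite dimensional invariant subspaces of $\cA^*$ (Theorem 3.1). We do not determine the exact value of $\kappa^*(T)$ between the two bounds.

Our study of {\bf (CC)} rests on the following stabilization property, in which $\gamma$ is a decay rate and $\beta>0$ is the price of one unit of lost time.

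\medskip
${\bf (R)}$ {\it There is $C>0$ such that each $y_0\in H$ admits a causal family, indexed by all measurable sets, with}
$$\|y_E(t)\|\le Ce^{-\gamma t+\beta\ell_E(t)}\|y_0\|\quad\mbox{\it for all }E\mbox{ \it and all }t\ge0.$$

For matrices, we obtain {\bf (R)} from a trace condition by a separation argument. Conversely, causality turns {\bf (R)} into a norm on the state space, and Jensen's formula in this norm gives back the trace condition up to a factor $4$. This also determines, up to a factor $4$, the best $\beta$ for the heat equation when $\gamma$ exceeds the first eigenvalue and is not an eigenvalue (Theorem 4.2). For boundary control on an interval it is of order $\gamma^{3/2}$.

Control from measurable sets has developed considerably since \cite{MS,W}. Equations with time dependent lower order terms were treated in \cite{PW}, measurable sets in space and in space-time in \cite{AE,AEWZ}, and abstract analytic semigroups in \cite{WZ}. Certain null sets were reached in \cite{BM}. Recent papers deal with bounded potentials \cite{MWZ} and with strongly coupled systems \cite{CL}. In these works the set is given in advance. With no interruptions, (\ref{sys}) is null controllable if and only if Kalman's condition holds \cite{ABDG}, and finite time stabilization by time-varying feedback was achieved in \cite{CN} for boundary controls in one dimension and in \cite{X} for internal controls.

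Unknown interruptions have been studied for asymptotic stabilization, for instance in \cite{CS,DT,HST}. The closest work we know is that of Chitour and Sigalotti \cite{CS}, on linear feedback for single input ordinary differential equations. They showed that every decay rate is possible when the fraction of lost time is small, and that in the plane the rate is bounded when this fraction is near $1$. We are not aware of an earlier result on {\bf (CC)} for partial differential equations.

Several tools are borrowed. The Lyapunov functions that weight low and high frequencies differently come from Xiang \cite{X}, and implicitly defined Lyapunov functions from Korobov \cite{K}. Iteration over shrinking time intervals goes back to Lebeau and Robbiano \cite{LR}, and the Gramian in Lemma 2.4 is classical (see \cite{U}). The norm in Lemma 3.2 is a controlled version of the construction of Rota and Strang \cite{RS}. Our use of Jensen's formula is in the spirit of the sensitivity integrals of Bode and of Freudenberg and Looze \cite{FL}. The trace condition resembles the conditions on unstable eigenvalues known for random losses in discrete time \cite{E}.

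Section 2 contains the constructions for internal controls. Section 3 establishes the general obstruction and proves (\ref{main}). Section 4 treats boundary controls and finitely many actuators.

\section{The property {\bf (CC)} for internal controls}

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with orthonormal eigenfunctions $X_j$. Let $\Pi_r$ be the orthogonal projection onto the span of the $X_j$ with $\lambda_j\le r$. In this section $\|\cdot\|$ is the $L^2$-norm. For a measurable set $D\subset\Omega\times(0,\infty)$, we write $D_t=\{x;\ (x,t)\in D\}$. The section has two main results.

\medskip
{\bf Theorem 2.1.} {\it Let $0<m\le|\Omega|$. There are a constant $C$ and a continuous map $F:L^2(\Omega)\to L^2(\Omega)$, depending only on $\Omega$ and $m$, with $F(0)=0$ and $\|F(y)\|_{L^\infty(\Omega)}\le1$, having the following property. For each measurable $D$ and each $y_0\in L^2(\Omega)$, the problem
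\begin{equation}\label{loop}
y_t-\Delta y=\chi_DF(y),\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0
\end{equation}
has a unique global mild solution. Put $E=\{t;\ |D_t|\ge m\}$. If $|E\cap[0,T]|>0$ and
\begin{equation}\label{small}
\|y_0\|\le\exp\Big(-C-\frac C{|E\cap[0,T]|}\Big),
\end{equation}
then $y(t)=0$ for $t\ge T$. If $|E|=\infty$, every solution vanishes after a finite time.}

\medskip
Take $D=\omega\times E$, $m=|\omega|$ and $y_0\neq0$, and replace $F(y)$ by $LF(y/L)$ with $L=e^{C+C/\sigma}\|y_0\|$. This one law steers $y_0$ to zero for all $E$ with $|E\cap[0,T]|\ge\sigma$, with controls bounded by $L$. Hence $\kappa^*(T)=1$ for (\ref{heat}). If $\omega$ is not dense, the order $e^{C/\sigma}$ cannot be improved even for a known interval \cite{M}.

\medskip
{\bf Theorem 2.2.} {\it Let $0<\kappa<1/\nu(A,B)$. Then (\ref{sys}) has the property {\bf (CC)} for every $T>0$. The controls can be chosen so that
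$$\|u_E\|_{L^\infty(0,T;L^2)}\le e^{C(T+1/T)}\|y_0\|,$$
where $C$ does not depend on $E$, $T$ or $y_0$.}

\medskip
Both proofs use the spectral inequality of Lebeau and Zuazua \cite{LZ}, in its version for measurable sets \cite{AE,AEWZ}.

\medskip
{\bf Theorem 2.3.} {\it For each $m>0$ there is $C_0=C_0(\Omega,m)>0$ such that
$$\|\Pi_r\varphi\|\le e^{C_0(1+\sqrt r)}\int_G|\Pi_r\varphi|\,dx$$
for all $r>0$, all $\varphi\in L^2(\Omega)$ and all measurable $G\subset\Omega$ with $|G|\ge m$.}

\medskip
In \cite{AEWZ} the set $G$ lies in a small interior ball, and the constant depends on $G$ only through its measure. The form above follows by covering, with finitely many such balls, a compact set whose complement in $\Omega$ has measure less than $m/2$.

\medskip
{\bf Proof of Theorem 2.1.} Put $K=8C_0$. Fix $s_0\ge1$ such that
\begin{equation}\label{s0}
e^{-s/4}\Big(\frac12e^{3s/4-C_0}-|\Omega|^{1/2}e^{s/2}-|\Omega|\Big)\ge\frac{s^2}{2K^2}\quad\mbox{for all }s\ge s_0.
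\end{equation}
For $s\ge s_0$ and $y=\sum y_jX_j$, define
$$p_j(s)=\min\big\{2s,\ \max\{s,\ 3s-K\sqrt{\lambda_j}\}\big\},\qquad V(s,y)=\sum_je^{p_j(s)}y_j^2.$$
Then $e^s\|y\|^2\le V(s,y)\le e^{2s}\|y\|^2$. For $y\ne0$, the difference quotients of $\log V(\cdot,y)$ lie in $[1,3]$.

Let $y\neq0$. Set $s(y)=s_0$ if $V(s_0,y)\ge1$. Otherwise let $s(y)>s_0$ be the solution of $V(s,y)=1$. The function $s(\cdot)$ is locally Lipschitz on $L^2(\Omega)\setminus\{0\}$, and
\begin{equation}\label{slow}
s(y)\ge\log(1/\|y\|).
\end{equation}
With $\sat\xi=\max\{-1,\min\{1,\xi\}\}$, we define
$$z(y)=\sum_je^{p_j(s(y))}y_jX_j,\qquad F(y)=-e^{-s(y)/4}\sat z(y),\qquad F(0)=0.$$
The map $F$ is locally Lipschitz away from $0$, and it is continuous at $0$ by (\ref{slow}). Since $F$ is bounded, (\ref{loop}) has a unique solution up to the first time at which it vanishes. Every mild solution belongs locally, for $t>0$, to $H^1(L^2)\cap L^2(H^2\cap H_0^1)$.

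Consider an interval on which $y(t)\ne0$ and $s=s(y(t))>s_0$. There $s$ is locally absolutely continuous for $t>0$. For a.e.\ $t$, the function $h\mapsto V(s(y(t)),y(t+h))$ has value $1$ and derivative $-2d(t)$ at $h=0$, where
$$d(t)=\sum_j\lambda_je^{p_j(s)}y_j^2+e^{-s/4}\int_{D_t}z\sat z\,dx\ \ge\ \lambda_1.$$
The difference quotients of $\log V(\cdot,y)$ are at most $3$, so
\begin{equation}\label{sd}
s'\ge\tfrac23\,d(t)>0.
\end{equation}

We claim that $d(t)\ge r/2$ for a.e.\ $t\in E$ in this interval, where $r=(s/K)^2$. This is clear if the sum in $d(t)$ is at least $r/2$. Otherwise the terms with $\lambda_j>r$ contribute less than $1/2$ to $V(s,y)=1$. Now $p_j=2s$ for $\lambda_j\le r$ and $p_j=s$ for $\lambda_j>4r$. Hence
$$\|\Pi_{4r}z\|\ge\|\Pi_rz\|\ge e^s/2,\qquad\|z-\Pi_{4r}z\|\le e^{s/2}.$$
Theorem 2.3 and the inequality $\xi\sat\xi\ge|\xi|-1$ give
$$\int_{D_t}z\sat z\,dx\ge\frac12e^{3s/4-C_0}-|\Omega|^{1/2}e^{s/2}-|\Omega|.$$
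The claim follows from (\ref{s0}). Together with (\ref{sd}), it yields
\begin{equation}\label{ode}
(1/s)'\le-\frac{\chi_E}{3K^2}.
\end{equation}

A solution cannot leave $0$. Indeed, if $y(t_1)=0$ and $y\ne0$ on $(t_1,t_2)$, then $s\to\infty$ as $t\downarrow t_1$ by (\ref{slow}), which contradicts (\ref{sd}). This gives global existence and uniqueness.

Take $C=\max\{s_0,3K^2\}$. Under (\ref{small}), we have $s(y_0)>s_0$ and $1/s(y_0)\le|E\cap[0,T]|/(3K^2)$. By (\ref{ode}), the solution must vanish at some time in $[0,T]$.

Finally, as long as $V(s_0,y(t))\ge1$, we have $\frac d{dt}V(s_0,y)\le-2\lambda_1V(s_0,y)$. So every nonzero solution enters the region $s>s_0$, and (\ref{ode}) proves the last assertion. \endpf

The proof of Theorem 2.2 has three steps. We first find a quadratic form on $\R^N$ that can be made to decay on $E$ and does not grow too fast outside $E$. We then combine it with Theorem 2.3 to obtain {\bf (R)} for (\ref{sys}), with the constant $e^{C\sqrt\beta}$. Finally, we let $\beta$ depend on a clock that runs down on $E$ and is set back outside $E$.

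\medskip
{\bf Lemma 2.4.} {\it Suppose that the eigenvalues of $A_\gamma=A+\gamma I$ have positive real parts, and that
\begin{equation}\label{trace}
\tr(A_\gamma^\top|_W)<\beta\dim B^\top W
\end{equation}
for every nonzero $A^\top$-invariant subspace $W$. Then there are a symmetric matrix $P$ and a number $M\ge1$ such that $I\le P\le MI$ and
\begin{equation}\label{P}
\la PA_\gamma x,x\ra\le\min\big\{\beta\la Px,x\ra,\ M|B^\top Px|^2\big\}\quad\mbox{for all }x\in\R^N.
\end{equation}}

{\bf Proof.} For a symmetric $k\times k$ matrix $S\ge0$, put
$$Q_S=\int_0^\infty e^{-tA_\gamma}BSB^\top e^{-tA_\gamma^\top}dt,\qquad\mbox{so that}\quad A_\gamma Q_S+Q_SA_\gamma^\top=BSB^\top.$$
We claim that $2\beta Q_S-BSB^\top$ is positive definite for some $S\geq0$. If not, these matrices form a convex cone that misses the open cone of positive definite matrices. By separation, there is a nonzero symmetric $J\ge0$ with $\tr J(2\beta Q_S-BSB^\top)\le0$ for all $S\ge0$. For $G=\int_0^\infty e^{-tA_\gamma^\top}Je^{-tA_\gamma}dt$, we then have
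\begin{equation}\label{dual}
2\beta B^\top GB\le B^\top JB,\qquad A_\gamma^\top G+GA_\gamma=J.
\end{equation}

The kernel of $G$ is $A$-invariant and is contained in that of $J$. Thus $W=(\ker G)^\perp$ is nonzero and $A^\top$-invariant. Give $\R^N/\ker G$ the inner product defined by $G$. On this space $J$ defines a nonnegative quadratic form. By the identity in (\ref{dual}), its trace is $2\tr(A_\gamma^\top|_W)$. By the inequality in (\ref{dual}), it is at least $2\beta$ on the unit vectors in the image of the range of $B$. This image has dimension $\dim B^\top W$, so we contradict (\ref{trace}). The claim is proved.

For such an $S$, the matrix $Q_S$ is positive definite, and $P=Q_S^{-1}$ satisfies
$$2\la PA_\gamma x,x\ra=\la SB^\top Px,B^\top Px\ra\le2\beta\la Px,x\ra.$$
It remains to multiply $P$ by a large constant and to take $M$ large. \endpf

{\bf Lemma 2.5.} {\it Let $0<\kappa_2<1/\nu(A,B)$. There are $C_1,\beta_*\ge1$ with the following property. For each $\beta\ge\beta_*$ there is a linear operator $K_\beta$, of norm at most $e^{C_1\sqrt\beta}$, such that for every $E$ the solutions of (\ref{sys}) with $u=K_\beta y$ satisfy
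$$\|y(t)\|\le\exp\big(C_1\sqrt\beta+\beta(\ell_E(t)-\kappa_2t)\big)\|y(0)\|\quad\mbox{for all }t\ge0.$$}

{\bf Proof.} Put $\gamma=\kappa_2\beta$. Since $\tr(A_\gamma^\top|_W)\le(\gamma+\|A\|)\nu(A,B)\dim B^\top W$, Lemma 2.4 applies for all large $\beta$. By the Tarski--Seidenberg theorem, the infimum of the numbers $M$ for which its conclusion holds is a semialgebraic function of $\beta$. Such a function grows at most polynomially (see \cite[Chapter 2]{BCR}). We may therefore take $M\le\beta^q$ for a fixed $q$ and all large $\beta$.

Write $\Pi=\Pi_{2\beta}$, $v=\Pi y$ and $w=y-v$. Theorem 2.3 gives $\|\Pi\varphi\|^2\le L\|\chi_\omega\Pi\varphi\|^2$ with $L=e^{C\sqrt\beta}$. Set
$$\varepsilon=\frac1{1+2M^2L\|B\|^2},\qquad z=P(v+\varepsilon w),\qquad K_\beta y=-2ML\,B^\top z,$$
and let $V=\la z,y\ra=\la Pv,v\ra+\varepsilon\la Pw,w\ra$. We have $\la P\Delta v,v\ra\le0$ and $\la P\Delta w,w\ra\le-2\beta\la Pw,w\ra$. Applying the first bound in (\ref{P}) to $w$, we get
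$$\tfrac12V'+\gamma V\le\la PA_\gamma v,v\ra-\beta\varepsilon\la Pw,w\ra-2ML\,\chi_E\|\chi_\omega B^\top z\|^2.$$
The right side is always at most $\beta V$. For $t\in E$ it is nonpositive, because the second bound in (\ref{P}) gives
$$\la PA_\gamma v,v\ra\le ML\|\chi_\omega B^\top Pv\|^2\le2ML\|\chi_\omega B^\top z\|^2+2M^2L\|B\|^2\varepsilon^2\la Pw,w\ra.$$
Hence $V(t)\le e^{-2\gamma t+2\beta\ell_E(t)}V(0)$. Since $\varepsilon\|y\|^2\le V\le M\|y\|^2$ and $\|K_\beta\|\le2M^2L\|B\|$, the lemma follows. \endpf

{\bf Proof of Theorem 2.2.} Choose $\kappa<\kappa_1<\kappa_2<1/\nu(A,B)$, and put
$$\eta=\frac{\kappa_2-\kappa_1}3,\qquad \Lambda=\frac{C_1^2}{\eta^4}+\beta_*T^2.$$
Let $\ell_E(T)\le\kappa T$. The clock
$$\tau(t)=(\kappa_1-\kappa)T+\ell_E(t)-\kappa_1t$$
satisfies $|\tau'|\le1$ and $\tau\le T$ on $[0,T]$, as well as $\tau(0)>0\ge\tau(T)$. Define
$$t_0=0,\qquad\tau_i=\tau(t_i),\qquad h_i=\eta\tau_i,\qquad t_{i+1}=t_i+h_i,\qquad\beta_i=\Lambda/\tau_i^2\ge\beta_*.$$
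On $[t_i,t_{i+1}]$ we have $\tau\ge(1-\eta)\tau_i>0$. Hence $t_i$ increases to some $t_\infty\le T$, and $\tau_i\to0$. We use $u=K_{\beta_i}y$ on $[t_i,t_{i+1})$ and $u=0$ after $t_\infty$. The numbers $\beta_i$ and $t_{i+1}$ are determined by $E\cap[0,t_i)$, so this family is causal.

Let $\delta_i=\tau_{i+1}-\tau_i$, so that $|\delta_i|\le h_i$. The choice of $\Lambda$ gives $C_1\sqrt{\beta_i}\le\eta\beta_ih_i$. By Lemma 2.5,
$$\|y(t_{i+1})\|\le\exp(\beta_i\delta_i-2\eta\beta_ih_i)\,\|y(t_i)\|.$$
Moreover,
$$\frac\Lambda{\tau_i}-\frac\Lambda{\tau_{i+1}}=\beta_i\delta_i-\beta_i\frac{\delta_i^2}{\tau_{i+1}}\ge\beta_i\delta_i-2\eta\beta_ih_i.$$
Thus the sequence $e^{\Lambda/\tau_i}\|y(t_i)\|$ is nonincreasing. For $t\in[t_i,t_{i+1})$, since $2\eta^2+\eta<1$,
$$\|u(t)\|\le e^{2C_1\sqrt{\beta_i}+\beta_ih_i}\|y(t_i)\|\le e^{(2\eta^2+\eta)\Lambda/\tau_i}\|y(t_i)\|\le e^{\Lambda/\tau_0}\|y_0\|.$$
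This is the required bound. In particular $y$ is continuous, so $y(t_\infty)=\lim y(t_i)=0$ and $y(T)=0$. \endpf

\section{The obstruction to the property {\bf (CC)}}

We now turn to the general system (\ref{abs}). For integrable controls its solutions are continuous with values in $D(\cA^*)'$.

\medskip
{\bf Theorem 3.1.} {\it Let $W\subset D(\cA^*)$ be a nonzero finite dimensional subspace with $\cA^*W\subset W$, and put $\nu=\dim W/\dim\cB^*W$. If (\ref{abs}) has the property {\bf (CC)} for some $T>0$ and $\kappa\in(0,1)$, then $\nu<\infty$ and
\begin{equation}\label{bounds}
\kappa\le\frac4\nu;\qquad\mbox{moreover,}\quad\kappa\le1-\frac12\,24^{-1/(\nu-1)}\quad\mbox{if }\nu>1.
\end{equation}}

The proof takes place in finite dimensions. Let $A$ be a linear map on a finite dimensional Euclidean space $X$, and let $Z\subset X$ be a subspace, which plays the role of the range of the control operator. An {\it $E$-trajectory} is a locally absolutely continuous function $x:[0,\infty)\to X$ with
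$$x'-Ax\in Z\ \mbox{ a.e.\ on }E,\qquad x'=Ax\ \mbox{ a.e.\ outside }E.$$
A {\it causal family from $x_0$}, on a class of sets, assigns to each $E$ in the class an $E$-trajectory $x_E$ starting at $x_0$, so that $x_E=x_{E'}$ on $[0,t]$ whenever $E\cap[0,t)=E'\cap[0,t)$. We write
$$E*_tE'=(E\cap[0,t))\cup(t+E').$$
Causality will be used through the following observation. The {\it continuation}
\begin{equation}\label{cont}
E'\mapsto x_{E*_tE'}(t+\cdot)
\end{equation}
is again a causal family, and its initial state does not depend on $E'$.

For $b>1$, set
$$c(b)=\log\Big((2+\sqrt3)\,\frac{2b-1}{b-1}\Big).$$
Note that $b\,c(b)=\frac65\log(14+7\sqrt3)<4$ for $b=6/5$.

\medskip
{\bf Lemma 3.2.} {\it Let $\gamma\in\R$ and $\beta>0$. Suppose that from each point of $X$ there is a causal family, on the class of all measurable sets, with
\begin{equation}\label{sup}
\sup_{E,\,t}\ e^{\gamma t-\beta\ell_E(t)}|x_E(t)|<\infty.
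\end{equation}
Let $b>1$ and $a=b\beta-\gamma$. Then the eigenvalues $\mu_j$ of $A$, repeated according to algebraic multiplicity, satisfy ${\rm Re}\,\mu_j<a$ and
\begin{equation}\label{jensen}
\sum_j\log^+\frac{b\beta}{|a-\mu_j|}\le c(b)\dim Z.
\end{equation}}

{\bf Proof.} Linear combinations of causal families are causal. So we may complexify $X$ and $Z$, and the hypothesis persists. Let $\|x\|_*$ be the infimum of the quantity (\ref{sup}) over all causal families from $x$. This is a norm, since $\|x\|_*\ge|x|$. Applying (\ref{cont}) with $E=\emptyset$, we obtain
\begin{equation}\label{off}
\|e^{tA}x\|_*\le e^{(\beta-\gamma)t}\|x\|_*\quad\mbox{for }t\ge0.
\end{equation}
Fix $\theta>1$. We apply (\ref{cont}) with $E=[0,\infty)$ to a nearly minimizing family. This gives, for each $x$, a function $x(\cdot)$ with
\begin{equation}\label{on}
x(0)=x,\qquad x'-Ax\in Z\ \mbox{ a.e.},\qquad\|x(t)\|_*\le\theta e^{-\gamma t}\|x\|_*.
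\end{equation}

By (\ref{off}), we have ${\rm Re}\,\mu_j\le\beta-\gamma<a$, and $R=(a-A)^{-1}$ has norm at most $1/((b-1)\beta)$. Let $Z_1=RZ$ and $d=\dim Z$. Among all $d$-tuples of unit vectors of $Z_1$, choose $e_1,\dots,e_d$ whose determinant, in a fixed basis of $Z_1$, has maximal modulus. Then
\begin{equation}\label{had}
|\det L|\le\prod_{i=1}^d\|Le_i\|_*\quad\mbox{for every linear }L:Z_1\to Z_1.
\end{equation}
Complete these vectors to a basis $(e_i)$ of $X$. Let $x_i(\cdot)$ be given by (\ref{on}) for $x=e_i$. For ${\rm Re}\,\zeta>-\gamma$, define a holomorphic family of linear maps $G(\zeta)$ on $X$ by
$$G(\zeta)e_i=\int_0^\infty e^{-\zeta t}x_i(t)\,dt.$$
We have $x_i'=Ax_i$ modulo $Z$. Taking Laplace transforms in $X/Z$, we see that $(\zeta-A)G(\zeta)-I$ maps $X$ into $Z$.

Now consider
\begin{equation}\label{Phi}
\Phi(\zeta)=R(\zeta-A)\big[I+(a-\zeta)G(\zeta)\big]=I+(a-\zeta)R\big[(\zeta-A)G(\zeta)-I\big]
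\end{equation}
and $f=\det\Phi$. The first expression shows that $f$ vanishes at each $\mu_j$ with ${\rm Re}\,\mu_j>-\gamma$, at least to the order of its multiplicity. The second shows that $f(a)=1$ and that $\Phi-I$ maps $X$ into $Z_1$. Consequently $f=\det(\Phi|_{Z_1})$, which means $f=1$ if $d=0$.

Let $\zeta=a+\rho e^{i\phi}$ with $0<\rho<b\beta$. Then ${\rm Re}\,\zeta+\gamma>\rho(1+\cos\phi)$. Hence, for $i\le d$,
$$\|e_i+(a-\zeta)G(\zeta)e_i\|_*\le1+\frac{\theta\rho}{{\rm Re}\,\zeta+\gamma}\le\theta\,\frac{2+\cos\phi}{1+\cos\phi}.$$
Also $R(\zeta-A)=I+(\zeta-a)R$ has norm at most $(2b-1)/(b-1)$. By (\ref{had}),
$$\log|f(\zeta)|\le d\,\log\Big(\theta\,\frac{2b-1}{b-1}\cdot\frac{2+\cos\phi}{1+\cos\phi}\Big).$$
The mean values of $\log(2+\cos\phi)$ and $\log(1+\cos\phi)$ over a period are $\log\frac{2+\sqrt3}2$ and $-\log2$. Jensen's formula on the disc $|\zeta-a|\le\rho$ therefore gives
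$$\sum_j\log^+\frac\rho{|a-\mu_j|}\le d\,(c(b)+\log\theta).$$
Letting $\rho\uparrow b\beta$ and $\theta\downarrow1$, we obtain (\ref{jensen}). \endpf

The next lemma passes from decay estimates to exact controllability. It concerns a single initial state, and it requires no bound on the controls.

\medskip
{\bf Lemma 3.3.} {\it Let $1\le\nu<\infty$, and suppose that
\begin{equation}\label{slope}
\dim Y\ge\nu\dim(Y\cap Z)\quad\mbox{for every $A$-invariant subspace }Y\subset X.
\end{equation}
Let $T>0$, $0<\kappa<1$ and $x_0\ne0$. Suppose that there is a causal family from $x_0$, on the class $\{E;\ \ell_E(T)\le\kappa T\}$, all of whose trajectories vanish for $t\ge T$. Then (\ref{bounds}) holds.}

\medskip
{\bf Proof.} Fix $\kappa'\in(0,\kappa)$. For $\delta\ge0$, let
$$\cE_\delta=\{E;\ \ell_E(t)\le\kappa't+\delta\mbox{ for all }t\ge0\}.$$
If $E\in\cE_\delta$ and $E'\in\cE_{\delta'}$, then $E*_tE'\in\cE_{\delta+\delta'}$. For $\delta>0$, let $Y_\delta$ be the set of points from which there is a causal family on $\cE_\delta$ whose trajectories are uniformly bounded and vanish for $t\ge T$. These sets are subspaces, and they increase as $\delta$ decreases. Put $Y=\bigcup_{\delta>0}Y_\delta$.

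\smallskip
{\it Step 1. The subspace $Y$ is nonzero.} Assume that $Y=\{0\}$. Let $(x_E)$ be the given family, and put $\delta_i=2^{-i}(\kappa-\kappa')T$ for $i\ge1$. We construct times $0=t_0<t_1<\cdots<T$ and sets $E_i\in\cE_{\delta_1+\cdots+\delta_i}$ such that
$$E_{i+1}\cap[0,t_i)=E_i\cap[0,t_i),\qquad|x_{E_i}(t_i)|\ge2^i|x_0|.$$
Start with $E_0=[0,\infty)$. Given $E_i$ and $t_i$, the continuation $E'\mapsto x_{E_i*_{t_i}E'}(t_i+\cdot)$ is defined on $\cE_{\delta_{i+1}}$. It starts from a nonzero point and vanishes for $t\ge T$. Since $Y_{\delta_{i+1}}=\{0\}$, it is unbounded. This provides $E_{i+1}=E_i*_{t_i}E'$ and $t_{i+1}$.

Let $E$ agree with $E_i$ on $[0,t_i)$ for each $i$, and let it contain $[\lim t_i,\infty)$. Then $\ell_E(T)\le\kappa T$, and $|x_E(t_i)|\ge2^i|x_0|$ by causality. This contradicts the continuity of $x_E$ on $[0,T]$.

\smallskip
{\it Step 2. Causal families on the class of all sets.} Since $X$ has finite dimension, $Y=Y_{2\delta}$ for some $\delta>0$. Choose families for a basis of $Y$ and extend the choice linearly. We obtain $C\ge1$ and, from each $x\in Y$, a causal family $(x_E)$ on $\cE_{2\delta}$ with
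$$|x_E(t)|\le C|x|\ \mbox{ for }t\geq0,\qquad x_E(t)=0\ \mbox{ for }t\ge T.$$

Let $E$ be any measurable set. Let $\sigma_1\in[\delta,\infty]$ be the first time at which $\ell_E(t)=\kappa't+\delta$. Put $\widehat E=E*_{\sigma_1}[0,\infty)$, or $\widehat E=E$ if $\sigma_1=\infty$. Then $\widehat E\in\cE_\delta$. Define $\widetilde x_E(t)=x_{\widehat E}(t)$ for $t\le\sigma_1$. For each such $t$, the continuation $E'\mapsto x_{\widehat E*_tE'}(t+\cdot)$ is defined on $\cE_\delta$, is bounded and vanishes after the time $T$. Hence $\widetilde x_E(t)\in Y_\delta\subset Y$.

We can therefore repeat the construction at the time $\sigma_1$, with the state $\widetilde x_E(\sigma_1)$ and the shifted set, and so on. The restarting times $0=\sigma_0<\sigma_1<\cdots$ are at least $\delta$ apart, and each is recognized from the past of $E$. Thus $(\widetilde x_E)$ is a causal family from $x$ on the class of all measurable sets, with values in $Y$. Taking $E=\emptyset$, we see that $Y$ is $A$-invariant. It follows that $\widetilde x_E'-A\widetilde x_E\in Y\cap Z$ a.e.

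\smallskip
{\it Step 3. Application of Lemma 3.2.} At a finite restarting time we have
$$|\widetilde x_E(\sigma_i)|\le C^i|x|,\qquad\kappa'\sigma_i-\ell_E(\sigma_i)=-i\delta.$$
Let $t\in[\sigma_i,\sigma_{i+1})$. If $t\ge\sigma_i+T$, then $\widetilde x_E(t)=0$. Otherwise
$$e^{\beta(\kappa't-\ell_E(t))}|\widetilde x_E(t)|\le Ce^{\beta T}(Ce^{-\beta\delta})^i|x|.$$
For all large $\beta$, Lemma 3.2 thus applies to $Y$, $A|_Y$ and $Y\cap Z$, with $\gamma=\kappa'\beta$ and $a=(b-\kappa')\beta$. Letting $\beta\to\infty$ in (\ref{jensen}), we get
$$\dim Y\cdot\log\frac b{b-\kappa'}\le c(b)\dim(Y\cap Z).$$
We now use (\ref{slope}) and Step 1, and then let $\kappa'\uparrow\kappa$. The result is
$$\nu\log\frac b{b-\kappa}\le c(b)\quad\mbox{for all }b>1.$$
The left side is at least $\nu\kappa/b$, so the choice $b=6/5$ gives $\nu\kappa\le4$. The choice $b=2-\kappa$ gives $\xi^\nu\le24\,\xi$ for $\xi=1/(2-2\kappa)$, which is the second bound in (\ref{bounds}). \endpf

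{\bf Proof of Theorem 3.1.} Both bounds in (\ref{bounds}) become stronger as $\nu$ increases. So we may assume that $W$ has the largest ratio $\dim W'/\dim\cB^*W'$ among its nonzero $\cA^*$-invariant subspaces $W'$.

Define $x(t)\in W$ by $\la x(t),w\ra=\la y(t),w\ra$ for all $w\in W$. Then
\begin{equation}\label{proj}
x'=A_Wx+\chi_EB_Wu,\qquad A_W=(\cA^*|_W)^*,\quad B_W=(\cB^*|_W)^*.
\end{equation}
The range $Z$ of $B_W$ has dimension $\dim\cB^*W$. Take $y_0\in W\setminus\{0\}$. The property {\bf (CC)} gives a causal family from $y_0$ which vanishes at the time $T$, and we extend it by zero. In particular $Z\ne\{0\}$, so $\nu<\infty$.

Let $Y\subset W$ be $A_W$-invariant. Its orthogonal complement $W'$ in $W$ is $\cA^*$-invariant. The dimension of $\cB^*W'$ equals that of the orthogonal projection of $Z$ on $W'$, which is $\dim Z-\dim(Y\cap Z)$. Therefore
$$\dim Y=\dim W-\dim W'\ge\nu\dim Z-\nu\dim\cB^*W'=\nu\dim(Y\cap Z).$$
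Thus (\ref{slope}) holds, and Lemma 3.3 applies. \endpf

{\bf Corollary 3.4.} {\it For the system (\ref{sys}) and every $T>0$, the bounds (\ref{main}) hold. Moreover, $\kappa^*(T)=1$ if and only if $B$ has rank $N$.}

\medskip
{\bf Proof.} The lower bound is Theorem 2.2. Let $W_0\subset\R^N$ attain the maximum defining $\nu(A,B)$. The space $W=\{X_1w;\ w\in W_0\}$ is invariant under $\Delta+A^\top$. Its image under $\chi_\omega B^\top$ has dimension $\dim B^\top W_0$. Theorem 3.1 gives the upper bound, and it gives $\kappa^*(T)<1$ when $\nu(A,B)>1$. \endpf

{\bf Remark 3.5.} The Kalman indices of $(A,B)$ do not determine $\kappa^*(T)$. Let $A$ be diagonal with distinct entries, and let $\ker B^\top$ be spanned by $(1,\dots,1)$. Then $\nu=N/(N-1)$, so $\kappa^*(T)\ge1-1/N$. For the direct sum of a double integrator and $N-2$ separately controlled scalar equations, we have $\nu\ge2$, so $\kappa^*(T)\le47/48$. Both pairs have the indices $(2,1,\dots,1)$, and their thresholds differ when $N>48$.

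\section{Boundary controls and finitely many actuators}

In this section $\cA$ is the Dirichlet Laplacian on $H=L^2(\Omega)$. The boundary control problem
\begin{equation}\label{bd}
y_t-\Delta y=0\ \mbox{ in }\Omega\times(0,\infty),\qquad y=\chi_E(t)\chi_\Gamma(x)u\ \mbox{ on }\partial\Omega\times(0,\infty),
\end{equation}
with $\Gamma\subset\partial\Omega$, is the case $U=L^2(\Gamma)$ and $\cB^*w=-\partial_nw|_\Gamma$ of (\ref{abs}).

\medskip
{\bf Theorem 4.1.} {\it (i) Let $\Omega$ be a ball in $\R^n$, $n\ge1$, and let $\Gamma=\partial\Omega$. Let $T>0$, $0<\varepsilon<T$ and $y_0\in L^2(\Omega)\setminus\{0\}$. Then each causal family $u_E\in L^1(0,T;L^2(\partial\Omega))$ for (\ref{bd}), indexed by the sets with $\ell_E(T)\le\varepsilon$, has $y_E(T)\ne0$ for at least one of these sets.

(ii) For any $\Omega$, if $\dim U<\infty$, then $\kappa^*(T)=0$ for every $T>0$.}

\medskip
{\bf Proof.} (i) Let $\Omega=\{|x|<r_0\}$. Choose a real spherical harmonic $S$ along which $y_0$ has a nonzero component. For $n=1$ this means choosing the even or the odd part of $y_0$. Let $f_j(|x|)S(x/|x|)$, $j\ge1$, be the corresponding normalized eigenfunctions. Their eigenvalues $\widehat\lambda_j$ are distinct, and $f_j'(r_0)\ne0$ by uniqueness for the radial equation. The coefficients of $y$ along these eigenfunctions satisfy
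$$y_j'=-\widehat\lambda_jy_j-\chi_Ef_j'(r_0)\int_{\partial\Omega}uS\,d\sigma.$$
Keep the first $N$ equations, with $N$ so large that their initial state is nonzero. The space $Z$ is a line spanned by a vector with no zero entry. The invariant subspaces are the coordinate subspaces, and only $\R^N$ contains $Z$. So (\ref{slope}) holds with $\nu=N$. If $y_E(T)=0$ for all the sets in question, Lemma 3.3 gives $\varepsilon/T\le4/N$. This is false for large $N$.

(ii) Apply Theorem 3.1 to $W={\rm span}\{X_1,\dots,X_N\}$, for which $\nu\ge N/\dim U$, and let $N\to\infty$. \endpf

Although exact controllability is lost in these cases, exponential stabilization may remain possible. Suppose that
\begin{equation}\label{smooth}
\|e^{t\Delta}\cB\|_{{\cal L}(U,H)}\le Ct^{-\alpha}\quad\mbox{for }0<t\le1,\mbox{ with some }\alpha\in[0,1).
\end{equation}
This holds for bounded $\cB$. By the trace theorem, it also holds for (\ref{bd}) with any $\alpha\in(3/4,1)$. Let $\beta^*(\gamma)$ be the infimum of the numbers $\beta>0$ for which {\bf (R)} holds, with $\inf\emptyset=\infty$. For $\gamma>\lambda_1$, put
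$$h(\gamma)=\max_W\frac{\tr\big((\gamma+\Delta)|_W\big)}{\dim\cB^*W}\in(0,\infty],$$
where $W$ ranges over the nonzero $\Delta$-invariant subspaces of ${\rm span}\{X_j;\ \lambda_j<\gamma\}$.

\medskip
{\bf Theorem 4.2.} {\it Assume (\ref{smooth}). If $\gamma>\lambda_1$ is not an eigenvalue of $-\Delta$, then}
$$\tfrac14\,h(\gamma)\le\beta^*(\gamma)\le h(\gamma).$$

{\bf Proof.} Suppose that {\bf (R)} holds. For each $W$ as above, the projected system (\ref{proj}) satisfies the hypothesis of Lemma 3.2. Each of its eigenvalues $\mu$ is real, and $0<a-\mu=b\beta-(\gamma+\mu)$. Hence
$$\log\frac{b\beta}{|a-\mu|}\ge\frac{\gamma+\mu}{b\beta}.$$
With $b=6/5$, (\ref{jensen}) gives $\tr((\gamma+\Delta)|_W)\le4\beta\dim\cB^*W$. This proves the lower bound.

Now let $\beta>h(\gamma)$. Consider (\ref{proj}) with $W$ the whole range of $\Pi_\gamma$, and restrict the controls to the finite dimensional space $\cB^*W$. Lemma 2.4 applies to this pair. By (\ref{P}), the feedback $u=-MB_W^*Px$ gives
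$$\frac12\frac d{dt}\la Px,x\ra\le\big(-\gamma+\beta(1-\chi_E)\big)\la Px,x\ra.$$
Therefore $|x(t)|+\|u(t)\|_U\le Ce^{-\gamma t+\beta\ell_E(t)}\|y_0\|$.

Choose $\gamma'>\gamma$ smaller than every eigenvalue that exceeds $\gamma$. By (\ref{smooth}), the operator $(I-\Pi_\gamma)e^{t\Delta}\cB$ has norm at most $Ct^{-\alpha}e^{-\gamma't}$ for all $t>0$. Since $\ell_E$ is nondecreasing,
$$\|(I-\Pi_\gamma)y(t)\|\le e^{-\gamma t}\|y_0\|+Ce^{-\gamma t+\beta\ell_E(t)}\|y_0\|\int_0^\infty s^{-\alpha}e^{-(\gamma'-\gamma)s}ds.$$
Thus {\bf (R)} holds. \endpf

{\bf Remark 4.3.} For (\ref{heat}), Theorem 2.3 gives $\dim\cB^*W=\dim W$, so $h(\gamma)=\gamma-\lambda_1$. For (\ref{bd}) with $\Omega=(0,\pi)$ and $\Gamma=\{0\}$,
$$h(\gamma)=\sum_{j^2<\gamma}(\gamma-j^2)\sim\frac23\,\gamma^{3/2}\quad\mbox{as }\gamma\to\infty.$$
When $\ell_E(t)-\kappa t$ is bounded above, {\bf (R)} yields the decay rate $\gamma-\kappa\beta$. For internal controls this rate can be made arbitrarily large for every $\kappa<1$. For the boundary control above, the best rate obtainable from {\bf (R)} is finite for every $\kappa>0$, and it is of exact order $\kappa^{-2}$ as $\kappa\to0$.

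\end{document}
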